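\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{appendix}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\reg}{\textup{Regret}}
\newcommand{\RSQo}{\textup{RSQ}$^{\circ}$}

\title{Risk-Sensitive Reinforcement Learning:\\ Short Proofs of the Regret Bounds by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the regret bounds of Fei, Yang, Chen, Wang and Xie (2020) for Risk-Sensitive Value Iteration (RSVI) and Risk-Sensitive Q-learning (RSQ) under the exponential utility. One telescoping sum along an episode bounds the regret by the slack in a Bellman inequality. For RSVI, this replaces both the optimism induction and the error recursion. For RSQ, a second telescoping sum, along the visits to a state-action pair, replaces the usual regrouping of learning-rate weights. The two signs of the risk parameter $\beta$ are treated together, and the only concentration result used is the Azuma--Hoeffding inequality. We obtain the original bounds for the original algorithms, with the factor $\lambda(|\beta|H^2)$ reduced to $\lambda(|\beta|H)$, where $\lambda(x)=(e^{3x}-1)/x$ and $H$ is the episode length. The bound for RSQ is stated for sufficiently many timesteps. We show that this threshold has to depend on the MDP, and that it disappears if RSQ does not store its truncations.
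\end{abstract}

\section{Introduction}

In risk-sensitive reinforcement learning (RL) with the exponential utility \cite{howard}, an agent in an unknown Markov decision process (MDP) evaluates its total reward $R$ by
\[
V=\frac1\beta\log\E e^{\beta R}.
\]
Positive $\beta$ models a taste for risk and negative $\beta$ an aversion to it. Fei, Yang, Chen, Wang and Xie \cite{fei20} gave the first regret guarantees for this objective. Consider an episodic MDP with $S$ states, $A$ actions and horizon $H$, run for $T$ timesteps, and put $\lambda(x)\coloneqq(e^{3x}-1)/x$. Their main results, Theorems 1 and 2 of \cite{fei20}, state that with probability at least $1-\delta$,
\begin{align}
\text{RSVI:}\quad&\reg\lesssim\lambda(|\beta|H^2)\sqrt{H^3S^2AT\log^2(2SAT/\delta)},\label{eq:old1}\\
\text{RSQ:}\quad&\reg\lesssim\lambda(|\beta|H^2)\sqrt{H^4SAT\log(SAT/\delta)}\quad\text{for large }T.\label{eq:old2}
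\end{align}

The existing proofs share one plan. They prove optimism by induction, derive a backward recursion for the difference between the estimated value and the value of the current policy, and unroll it. The two signs of $\beta$ are separate cases. In \cite{fei20} the Bellman equation is also linearized at every step. The simplest analysis we know of, by Fei, Yang, Chen and Wang \cite{fei21}, avoids this by writing the recursion for exponentiated values, and keeps the rest of the plan. For Q-learning, both papers also follow \cite{jin} in expanding each estimate over its past updates and regrouping a double sum of weights.

Our proofs do not track the value of the current policy from step to step. We show that any function satisfying the Bellman \emph{inequality} certifies a regret bound: the regret is controlled by the slack of the inequality at the visited state-action pairs. For RSVI the certificate is the algorithm's own estimate, whose slack can be read off the update rule. For RSQ it is the optimal value function, whose total slack is bounded by a scalar potential.

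\paragraph*{Our contributions.}
\begin{itemize}
\item We prove \eqref{eq:old1} from one identity, a union bound and a counting bound (Appendices \ref{app:prelim}--\ref{app:vi}). There is no optimism induction, error recursion, covering argument, elliptical potential lemma or separate argument for each sign.
\item We prove \eqref{eq:old2} from the same identity (Appendices \ref{app:warm2} and \ref{app:q}). The regrouping argument and the weight estimates behind it are replaced by multiplying the update rule by $1+n/H$.
\item The proofs give more than \eqref{eq:old1} and \eqref{eq:old2}: the exponent is linear in $H$, with no change to the algorithms. We also determine in what sense ``large $T$'' must be read in \eqref{eq:old2}. For completeness, we include a lower bound for both signs of $\beta$.
\end{itemize}

\paragraph*{Related work.}
The closest works are \cite{fei21} and \cite{feixu}. From \cite{fei21} we take the idea of working with exponentiated values, in which errors are weighted by the exponential of past rewards. That paper removed the factor $e^{|\beta|H^2}$ for two algorithms with smaller bonuses, RSVI2 and RSQ2. Fei and Xu \cite{feixu} decompose the regret into ``cascaded gaps'' to obtain gap-dependent bounds for these two algorithms; their decomposition is the case $U=V^*$ of our identity \eqref{eq:identity}. The identity itself is an instance of the martingale verification argument of stochastic control. Risk-neutral regret decompositions through Bellman residuals or gaps appear in \cite{cai,simchowitz,yang}. Liang and Luo \cite{liang} reach the rate of RSVI2 by distributional methods and repair the lower bound proof of \cite{fei20}. Sharper guarantees for more elaborate algorithms are given in \cite{essakine,hu}.

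The learning rate of RSQ and the growth factor $1+1/H$ are due to Jin et al.\ \cite{jin}, whose unrolling argument is also the one presented in the recent monograph \cite{chen}. Rescaling a recursion so that it telescopes is a familiar device in stochastic approximation \cite{lacoste}; we have not seen it used in place of that argument. Zhang, Zheng and Xue \cite{zhang} noticed that stored truncations invalidate the optimism proof of a risk-neutral algorithm, AMB. We meet the same difficulty in RSQ. The union bound over sets of states is that of \cite{weissman}. Our lower bound applies the bandit argument of \cite{auer} to the rare-event instances of \cite{fei20,liang}.

\paragraph*{Notations.}
We write $[n]$ for $\{1,\dots,n\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Numbered statements of \cite{fei20} refer to its arXiv version of June 2020.

\section{Problem setup}

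\subsection{Episodic MDPs and risk-sensitive objective}

The MDP has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, unknown kernels $P_h(\cdot\,|\,s,a)$ and deterministic rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. A policy $\pi$ consists of maps $\pi_h:\cS\to\cA$. Given $\beta\neq0$, its value is
\[
V_h^\pi(s)\coloneqq\frac1\beta\log\E_\pi\Big[e^{\beta\sum_{i=h}^Hr_i(s_i,a_i)}\,\Big|\,s_h=s\Big]\in[0,H-h+1].
\]
We measure values on the scale of the normalized utility $u$, and fix four constants:
\begin{gather*}
u(x)\coloneqq\frac{e^{\beta x}-1}{e^{\beta H}-1},\qquad m_h\coloneqq u(H-h+1),\\
\Lambda\coloneqq\frac{e^{|\beta|H}-1}{|\beta|},\qquad
\gamma\coloneqq\max\{1,e^\beta\},\qquad G\coloneqq\sum_{h\in[H]}\gamma^{h-1}.
\end{gather*}
Since $u(x)$ is affine in $e^{\beta x}$, the number $u(V_1^\pi(s))$ is the expected utility $\E_\pi[u(R)\,|\,s_1=s]$ of the total reward. The next lemma holds for either sign of $\beta$.

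\begin{lem}\label{lem:u}
The function $u$ increases from $0$ to $1$ on $[0,H]$, where $u'\ge1/\Lambda$. Moreover,
\begin{equation}\label{eq:shift}
u(z+x)-u(z+y)=e^{\beta z}\,[u(x)-u(y)]\qquad\text{for all }x,y,z.
\end{equation}
\end{lem}
\begin{proof}
The derivative is $|\beta|e^{\beta x}/|e^{\beta H}-1|$. It is monotone, and the smaller of its two endpoint values is $1/\Lambda$. Equation \eqref{eq:shift} follows from the definition.
\end{proof}

\subsection{Bellman equations and regret}

For a function $W$ on $\cS$, let
\[
(\cT_hW)(s,a)\coloneqq\E_{s'\sim P_h(\cdot|s,a)}\,u\big(r_h(s,a)+W(s')\big).
\]
In this notation, the values of an optimal policy $\pi^*$ satisfy the Bellman equations \cite{howard}
\begin{equation}\label{eq:bellman}
u(Q_h^*(s,a))=(\cT_hV_{h+1}^*)(s,a),\qquad V_h^*(s)=\max_aQ_h^*(s,a),\qquad V^*_{H+1}=0.
\end{equation}
There are $K$ episodes, and $T\coloneqq KH$. Episode $k$ starts from an arbitrary state $s_1^k$, which may depend on the past. The agent follows a policy $\pi^k$ and visits the pairs $(s_h^k,a_h^k)$. Its regret is
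\[
\reg(K)\coloneqq\sum_{k\in[K]}\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].
\]
The regret vanishes if $A=1$, so we assume $A\ge2$.

\section{Algorithms}

Both algorithms of \cite{fei20} start from $Q_h=H-h+1$, set $V_h(s)=\max_aQ_h(s,a)$ and $V_{H+1}=0$, and act greedily. We write $Q^k,V^k$ for the tables at the start of play in episode $k$, so that $\pi^k$ is greedy for $Q^k$.

In \cite{fei20}, an update computes $e^{\beta Q_h(s,a)}$ from an average of exponentiated values. If $\beta>0$, a multiple of $|e^{\beta H}-1|$ is added and the result is truncated from above at $e^{\beta(H-h+1)}$. If $\beta<0$, it is subtracted and the truncation is from below. The map $z\mapsto(z-1)/(e^{\beta H}-1)$ sends $e^{\beta x}$ to $u(x)$, commutes with averaging, and reverses order exactly when $\beta<0$. Applying it gives the following equivalent descriptions. Throughout, $\delta\in(0,1]$, and the universal constant in the bonus is any fixed $c\ge2$.

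\subsection{Risk-Sensitive Value Iteration}

Let $\iota\coloneqq\log(2SAT/\delta)$ and $b_n\coloneqq c\sqrt{S\iota/n}$. Before each episode, RSVI goes through $h=H,\dots,1$. If the triple $(h,s,a)$ has been visited $n\ge1$ times, with successor states $\sigma_1,\dots,\sigma_n$, it sets
\begin{equation}\label{eq:rsvi}
u(Q_h(s,a))=\min\Big\{m_h,\ \frac1n\sum_{i\in[n]}u\big(r_h(s,a)+V_{h+1}(\sigma_i)\big)+b_n\Big\}.
\end{equation}

\subsection{Risk-Sensitive Q-learning}

Let $\iota\coloneqq\log(SAT/\delta)$, $b_n\coloneqq c\sqrt{H\iota/n}$ and $\alpha_n\coloneqq(H+1)/(H+n)$. For each triple $(h,s,a)$, RSQ stores one number, initially $q_0=m_h$. At the $n$-th visit it observes the successor $\sigma_n$ and sets
\begin{equation}\label{eq:rsq}
q_n=\min\Big\{M_h,\ (1-\alpha_n)q_{n-1}+\alpha_n\big[u\big(r_h(s,a)+V_{h+1}(\sigma_n)\big)+b_n\big]\Big\}
\end{equation}
and $u(Q_h(s,a))=\min\{m_h,q_n\}$. We call $u(r_h(s,a)+V_{h+1}(\sigma_n))$ the \emph{target}.

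The algorithm RSQ of \cite{fei20} has $M_h=m_h$. We write \RSQo{} for the choice $M_h=\infty$, which truncates an estimate only when it is used. The closed form for $Q_h^k$ in \cite[Lemma 10]{fei20} has a single truncation at the end, so it describes \RSQo{} and not RSQ. Our proof covers both.

\section{Main results}

\subsection{Regret upper bounds}

\begin{thm}\label{thm:vi}
With probability at least $1-\delta$, RSVI satisfies
\[
\reg(K)\le7c\,\Lambda G\sqrt{S^2AK\log(2SAT/\delta)}.
\]
\end{thm}

See Appendix \ref{app:vi} for the proof. If $\beta<0$ then $G=H$, so risk-averse RSVI already has the rate proved for RSVI2 in \cite{fei21}.

\begin{thm}\label{thm:q}
There is a $T_0$, depending on the MDP, $\beta$ and $\delta$, such that for $T\ge T_0$, with probability at least $1-\delta$, RSQ satisfies
\[
\reg(K)\le34c\,\Lambda G\sqrt{HSAK\log(SAT/\delta)}.
\]
For \RSQo{} the same holds for every $T$.
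\end{thm}

See Appendix \ref{app:q} for the proof. The bounds of \cite{fei20} follow at once.

\begin{cor}
The bounds \eqref{eq:old1} and \eqref{eq:old2} hold. They remain true with $\lambda(|\beta|H)$ in place of $\lambda(|\beta|H^2)$, and with $\log$ in place of $\log^2$.
\end{cor}
\begin{proof}
Since $G\le He^{|\beta|H}$ and $\lambda$ is increasing,
\[
\Lambda G\le H\,\frac{e^{2|\beta|H}-1}{|\beta|}\le H^2\lambda(|\beta|H)\le H^2\lambda(|\beta|H^2).
\]
Now use $H^2\sqrt K=\sqrt{H^3T}$ and $\log(2SAT/\delta)\ge1$.
\end{proof}

The statement in \cite{fei20} does not say what the threshold on $T$ may depend on. The next result shows that it cannot be a function of $S,A,H,\beta,\delta$ alone. It is proved in Appendix \ref{app:counter} and is not needed for the theorems.

\begin{prop}\label{prop:counter}
Fix $\beta\ne0$, $c\ge2$ and $\delta\le1/6$. There is a $c'>0$ such that, for every large $K$, some MDP with $S=A=H=2$ and some sequence of initial states make RSQ incur $\reg(K)\ge c'K/\log K$ with probability greater than $1/6$.
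\end{prop}

\subsection{Regret lower bound}

The exponential dependence on $|\beta|H$ is necessary. The following theorem is proved by the standard method in Appendix \ref{app:lower}.

\begin{thm}\label{thm:lower}
Let $H,A\ge2$ and $K\ge Ae^{|\beta|H}$. For every algorithm there is an MDP with two states and $A$ actions on which
\[
\E[\reg(K)]\ge\frac{e^{|\beta|(H-1)/2}-1}{64|\beta|}\sqrt{AK}.
\]
\end{thm}

Theorem 3 of \cite{fei20} asserts the rate $|\beta|^{-1}(e^{|\beta|H/2}-1)\sqrt{T\log T}$ for large $K$ and $H$, without specifying $A$. This follows from Theorem \ref{thm:lower} with $A=\lceil e^{|\beta|}H\log T\rceil$, because $x^H-1\le2x(x^{H-1}-1)$ for $x=e^{|\beta|/2}$. It cannot hold on the two-armed instances used in \cite{fei20}. There the value of an arm is an increasing $\Lambda$-Lipschitz function of its success probability, so the algorithm MOSS \cite{moss}, whose expected regret in two-armed Bernoulli bandits is $O(\sqrt K)$, achieves $O(\Lambda\sqrt K)$.

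\newpage
\appendix
\appendixpage

\section{Preliminaries}\label{app:prelim}

We use the Azuma--Hoeffding inequality in the following form. Suppose that $(X_i)$ is adapted to $(\mathcal F_i)$ and that $X_i$ lies in a fixed interval of length $\ell_i$. Then $\sum_i(X_i-\E[X_i\,|\,\mathcal F_{i-1}])$ exceeds $t>0$ with probability at most $\exp(-2t^2/\sum_i\ell_i^2)$, and so does its negative.

For each triple $(h,s,a)$, draw independent successors $\sigma_1,\sigma_2,\ldots\sim P_h(\cdot\,|\,s,a)$ in advance, and reveal $\sigma_n$ at the $n$-th visit. This does not change the law of the interaction.

For both algorithms, $e^{-\iota}\le\delta/(SAT)\le\delta/2\le1/2$. In particular $b_1\ge1$. We set $b_0\coloneqq b_1$ and $B\coloneqq3b_1\sqrt{SAK}$.

\begin{fact}\label{fact:count}
Let $n_h^k$ be the number of visits to $(h,s_h^k,a_h^k)$ before episode $k$. Then $\sum_{k}b_{n_h^k}\le B$ for each $h$.
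\end{fact}
\begin{proof}
A triple with $N\ge1$ visits contributes $b_0+\dots+b_{N-1}\le b_1(1+2\sqrt N)\le3b_1\sqrt N$. The $SA$ visit counts at step $h$ add up to $K$, so the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\section{Proof warmup for Theorem \ref{thm:vi}}

Let $U=(U_h)_{h\in[H+1]}$ be functions $U_h:\cS\to[0,H-h+1]$. Their \emph{slack} is
\[
\Delta_h(s,a)\coloneqq u(U_h(s))-(\cT_hU_{h+1})(s,a)\in[-1,1].
\]
We call $U$ a \emph{certificate} if its slack is non-negative everywhere. The following lemma applies to any algorithm.

\begin{lem}\label{lem:cert}
For each $k$, let $U^k$ be such a family, determined at the start of episode $k$, and let $\Delta^k$ be its slack. Outside an event of probability at most $\delta/2$, if all the $U^k$ are certificates, then
\[
\reg(K)\le\Lambda\Big[\sum_{k,h}\gamma^{h-1}\Delta_h^k(s_h^k,a_h^k)+\frac{GB}3\Big].
\]
\end{lem}
\begin{proof}
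Fix $U$, a policy $\pi$ and a state $s_1$, and let $R_h$ be the reward collected before step $h$. The sequence $Z_h\coloneqq u(R_h+U_h(s_h))$ starts at $u(U_1(s_1))$ and ends at the utility of the total reward. By \eqref{eq:shift},
\[
Z_h-Z_{h+1}=e^{\beta R_h}\big[u(U_h(s_h))-u\big(r_h(s_h,a_h)+U_{h+1}(s_{h+1})\big)\big].
\]
Given the trajectory up to $(s_h,a_h)$, the bracket has mean $\Delta_h(s_h,a_h)$. Summing over $h$ gives
\begin{equation}\label{eq:identity}
u(U_1(s_1))-u(V_1^\pi(s_1))=\E_\pi Y,\qquad Y\coloneqq\sum_{h\in[H]}e^{\beta R_h}\Delta_h(s_h,a_h).
\end{equation}
If $U$ is a certificate, then $Y\ge0$. Subtracting \eqref{eq:identity} for $\pi^*$ from \eqref{eq:identity} for $\pi$ and using $u'\ge1/\Lambda$, we get
\[
V_1^*(s_1)-V_1^\pi(s_1)\le\Lambda\,(\E_\pi Y-\E_{\pi^*}Y)\le\Lambda\,\E_\pi Y.
\]

Now let $Y^k\in[-G,G]$ be the value of $Y$ for $U^k$ along episode $k$, and let $\E_k$ denote expectation given the history up to the choice of $s_1^k$ and $\pi^k$. By the Azuma--Hoeffding inequality, outside an event of probability at most $e^{-\iota}\le\delta/2$,
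\[
\sum_k(\E_kY^k-Y^k)\le G\sqrt{2K\iota}\le GB/3.
\]
If all the $U^k$ are certificates, then $\reg(K)\le\Lambda\sum_k\E_kY^k$, and $e^{\beta R_h}\le\gamma^{h-1}$ gives the result.
\end{proof}

\section{Proof of Theorem \ref{thm:vi}}\label{app:vi}

For a triple $(h,s,a)$, write $P$ for $P_h(\cdot\,|\,s,a)$ and $\hat P_n$ for the empirical law of $\sigma_1,\dots,\sigma_n$. For each $D\subseteq\cS$, the probability that $\hat P_n(D)-P(D)>b_n$ is at most $e^{-2c^2S\iota}\le e^{-8S\iota}$. Take a union bound over all triples, all $n\in[K]$ and all $D$. The total failure probability is at most $SAT\,2^Se^{-8S\iota}\le SAT\,e^{-2\iota}\le\delta/2$. Complements give the opposite deviations. Since $f=\int_0^1\mathbb I\{f>t\}\,dt$, outside the failure event we have
\begin{equation}\label{eq:tv}
|\hat P_nf-Pf|\le b_n\qquad\text{for every }f:\cS\to[0,1].
\end{equation}

Suppose the triple has $n$ visits before episode $k$, and take $f=u(r_h(s,a)+V_{h+1}^k(\cdot))$. Then $0\le f\le m_h$ and $Pf=(\cT_hV_{h+1}^k)(s,a)$. So \eqref{eq:rsvi} and \eqref{eq:tv} give
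\[
0\le u(Q_h^k(s,a))-(\cT_hV_{h+1}^k)(s,a)\le2b_n.
\]
This also holds for $n=0$, when $u(Q_h^k(s,a))=m_h\le b_0$. We have $V_h^k(s)\ge Q_h^k(s,a)$, with equality at the action played. Hence $V^k$ is a certificate, and its slack at $(s_h^k,a_h^k)$ is at most $2b_{n_h^k}$. By Lemma \ref{lem:cert} and Fact \ref{fact:count}, with probability at least $1-\delta$,
\[
\reg(K)\le\Lambda G\,(2B+B/3)=7c\,\Lambda G\sqrt{S^2AK\iota}.
\]
This proves Theorem \ref{thm:vi}.\qed

\paragraph*{The same proof for RSVI2.}
RSVI2 \cite{fei21} uses the bonus $m_hb_n$. Applying \eqref{eq:tv} to $f/m_h$ shows that $V^k$ is again a certificate, with slack at most $2m_hb_n$ at the action played. Since $|\Delta_h|\le m_h$ and $\gamma^{h-1}m_h\le1$, the factor $G$ becomes $H$ both here and in Lemma \ref{lem:cert}. The resulting bound $7c\,\Lambda H\sqrt{S^2AK\iota}$ implies \cite[Theorem 1]{fei21}.

\section{Proof warmup for Theorem \ref{thm:q}}\label{app:warm2}

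Fix a triple $(h,s,a)$ and let $q^*\coloneqq u(Q_h^*(s,a))$. By \eqref{eq:bellman}, the ideal targets
\[
y_n\coloneqq u\big(r_h(s,a)+V_{h+1}^*(\sigma_n)\big)\in[0,m_h]
\]
are independent with mean $q^*$. We compare $q_n$ with their running average:
\[
\bar y_0\coloneqq q^*,\qquad\bar y_n\coloneqq(1-\alpha_n)\bar y_{n-1}+\alpha_ny_n,\qquad d_n\coloneqq q_n-\bar y_n.
\]
The two sequences use the same successors, so no sampling error will appear in the recursion for $d_n$.

To handle truncation, put $\eta\coloneqq M_h-q^*$ and $\varepsilon_n\coloneqq\min\{b_n,\eta/2\}$. Let $n_0\coloneqq\lfloor b_1^2\rfloor$ for RSQ and $n_0\coloneqq1$ for \RSQo. For $n\le n_0$ we have $b_n\ge1$, so RSQ keeps $q_n=m_h$ for these $n$.

\begin{lem}\label{lem:conc}
Under the assumptions of Theorem \ref{thm:q}, with probability at least $1-\delta/2$, every triple satisfies $|\bar y_n-q^*|\le b_n$ for $0\le n\le K$ and $|\bar y_n-q^*|\le\varepsilon_n$ for $n_0\le n\le K$.
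\end{lem}
\begin{proof}
Let $n\ge1$. Since $\alpha_1=1$ and $(1-\alpha_n)\alpha_{n-1}\le\alpha_n$, the average $\bar y_n$ is a convex combination of $y_1,\dots,y_n$ with deterministic weights at most $\alpha_n$. Their squares sum to at most $\alpha_n\le2H/n$. Therefore
\[
\mathbb P(|\bar y_n-q^*|>t)\le2e^{-nt^2/H}.
\]
With $t=b_n$, the total failure probability is at most $2SAT\,e^{-4\iota}\le\delta/4$. This suffices for \RSQo, where $\varepsilon_n=b_n$.

For RSQ we also take $t=\eta/2$. A triple with $\eta=0$ has $y_n=q^*$ almost surely. Each other triple fails with probability at most $\sum_{n\ge n_0}2e^{-n\eta^2/(4H)}$. There are finitely many triples and $n_0\to\infty$ as $T\to\infty$, so these probabilities add up to at most $\delta/4$ for all $T$ beyond some $T_0$.
\end{proof}

\begin{lem}\label{lem:opt}
On the event of Lemma \ref{lem:conc}, every stored value satisfies $d_n\ge0$ and $q_n\ge q^*$. In particular, $V_h\ge V_h^*$ at all times.
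\end{lem}
\begin{proof}
For $n<n_0$ we have $q_n=m_h$, and both claims hold. For $n\ge n_0$ it suffices to show $d_n\ge\varepsilon_n$. We use induction over the updates in the order they are made, so that the current target is at least $y_n$. If $q_n=M_h$, which includes the case $n=n_0$ of RSQ, then $d_n\ge\eta-\varepsilon_n\ge\varepsilon_n$. Otherwise,
\[
d_n\ge(1-\alpha_n)d_{n-1}+\alpha_nb_n\ge\varepsilon_n,
\]
because either $n=1$ and $\alpha_n=1$, or $n>n_0$ and $d_{n-1}\ge\varepsilon_{n-1}\ge\varepsilon_n$.
\end{proof}

\section{Proof of Theorem \ref{thm:q}}\label{app:q}

We work on the event of Lemma \ref{lem:conc}. By \eqref{eq:bellman}, $V^*$ is a certificate. Let $g_h^k$ be its slack at $(s_h^k,a_h^k)$, and put
\[
\phi_h^k\coloneqq u(V_h^k(s_h^k))-u(V_h^*(s_h^k)).
\]
Then $\phi_{H+1}^k=0$, and $\phi_h^k\ge0$ by Lemma \ref{lem:opt}.

Suppose that step $h$ of episode $k$ is the $n$-th visit to its triple. The action is greedy, so
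\begin{equation}\label{eq:greedy}
\phi_h^k+g_h^k=u(Q_h^k(s_h^k,a_h^k))-q^*\le q_{n-1}-q^*\le d_{n-1}+b_{n-1}.
\end{equation}
The table of step $h+1$ has not yet changed in this episode. Hence, by \eqref{eq:shift}, the target exceeds $y_n$ by at most $\gamma\phi_{h+1}^k$, and \eqref{eq:rsq} gives
\[
d_n\le\frac{n-1}{H+n}\,d_{n-1}+\frac{H+1}{H+n}\,\big(\gamma\phi_{h+1}^k+b_{n-1}\big).
\]
Multiply by $1+n/H$. With the potential $\Psi_n\coloneqq(1+n/H)d_n$ and $\rho\coloneqq(1+1/H)\gamma$, we obtain
\[
d_{n-1}\le\Psi_{n-1}-\Psi_n+\rho\,\phi_{h+1}^k+2b_{n-1}.
\]
Insert this in \eqref{eq:greedy} and sum over $k$. The potentials telescope along the visits to each triple. They are non-negative by Lemma \ref{lem:opt}, so each visited triple leaves at most $\Psi_0\le1\le b_0$, which we charge to its first visit. Fact \ref{fact:count} now gives
\[
\sum_k\phi_h^k+\sum_kg_h^k\le\rho\sum_k\phi_{h+1}^k+4B.
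\]
Multiply by $\rho^{h-1}$ and sum over $h$. The terms in $\phi$ cancel, except for $\sum_k\phi_1^k\ge0$ on the left. Since $\gamma^{h-1}\le\rho^{h-1}\le e\gamma^{h-1}$, we get $\sum_{k,h}\gamma^{h-1}g_h^k\le4eGB$. By Lemma \ref{lem:cert} with $U^k=V^*$, with probability at least $1-\delta$,
\[
\reg(K)\le\Lambda G\,(4eB+B/3)\le34c\,\Lambda G\sqrt{HSAK\iota}.
\]
This proves Theorem \ref{thm:q}.\qed

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

Truncation discards the accumulated bonus, so a single bad sample can eliminate the optimal action. Let $H=2$ and
\[
\kappa\coloneqq1-u(1),\qquad N\coloneqq\lceil32c^2\iota/\kappa^2\rceil,\qquad p\coloneqq1/(4N).
\]
Then $b_n\le\kappa/4$ for $n\ge N$. The states are $0$ and $1$, and $r_2(s,\cdot)=s$. At step $1$, state $0$ pays nothing and leads to $0$, while state $1$ offers two actions.
\begin{itemize}
\item The \emph{risky} action pays $1$. It leads to $0$ with probability $p$ and to $1$ otherwise, so its expected utility is $1-p\kappa$.
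\item The \emph{safe} action leads to $1$ and pays the reward $r\in[0,1]$ for which $u(r+1)=1-2p\kappa$.
\end{itemize}
The first $\lfloor K/2\rfloor$ episodes start at $0$ and the others at $1$.

At the triples $(2,0,\cdot)$ all targets are zero. Induction gives $q_n\ge\min\{m_2,b_n\}$, and hence $q_{n+1}\le q_n$. The weight bound in the proof of Lemma \ref{lem:conc} gives $q_n\le\alpha_n\sum_{i\in[n]}b_i\le6b_n$. For large $K$, one of these two triples is visited $n+1\ge K/5$ times in the first phase. Its action is greedy at the last of these visits, so $u(V_2(0))\le6b_n=O(\sqrt{\iota/K})$ from then on. Thus, for large $K$, we have $u(1+V_2(0))\le1-3\kappa/4$ throughout the second phase.

Since $V_2(1)=1$ at all times, the estimate of the safe action never falls below $1-2p\kappa$. The estimate of the risky action equals $1$ until this action first leads to state $0$. Suppose that the first $0$ among its pre-drawn successors has index $n\in(N,2N]$. If an $n$-th visit occurs, then $\alpha_n\ge3/(2N+2)>1/N$ gives
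\[
q_n\le1-\alpha_n\kappa/2<1-2p\kappa,
\]
and the risky action is never played again. On this event, at least $K/2-2N$ episodes use the safe action, and each has regret at least $p\kappa/\max_{[0,2]}u'$. As $N$ is of order $\log K$, the regret is at least $c'K/\log K$. The event has probability $(1-p)^N-(1-p)^{2N}$, which tends to $e^{-1/4}-e^{-1/2}>1/6$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The states are $0$ and $1$, the reward is $r_h(s,\cdot)=s$, and every episode starts at $0$. At step $1$, action $a$ leads to state $1$ with probability $p_a$. After that the state does not change. With $\theta\coloneqq\beta(H-1)/2$, the value of action $a$ is $\beta^{-1}\log(1+p_a(e^{2\theta}-1))$. Put
\[
p\coloneqq\frac1{1+e^{2\theta}},\qquad\epsilon\coloneqq\frac14\sqrt{\frac AK}\le\frac{e^{-|\theta|}}4,\qquad p'\coloneqq p+\epsilon\sqrt{p(1-p)}.
\]
We have $1+p(e^{2\theta}-1)=2e^{2\theta}p$ and $p'-p=\epsilon e^\theta p$. Hence the values for $p'$ and $p$ differ by
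\[
g\coloneqq\frac1\beta\log(1+\epsilon\sinh\theta)\ge\frac{\epsilon\sinh|\theta|}{2|\beta|}\ge\frac{\epsilon\,(e^{|\theta|}-1)}{4|\beta|},
\]
where we used $|\log(1+x)|\ge|x|/2$ for $|x|<1$. Also $p'-p=\epsilon e^{-\theta}(1-p)\le(1-p)/4$. Bounding the KL divergence by the $\chi^2$ divergence gives
\[
D_{\mathrm{KL}}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p'-p)^2}{p'(1-p')}\le2\epsilon^2.
\]

Let $\mathbb P$ be the law of the interaction when $p_a=p$ for every $a$, and let $N_a$ count the episodes whose first action is $a$. Choose $a$ with $\E N_a\le K/A$, and let $\mathbb P'$ be the law after raising this $p_a$ to $p'$. By the chain rule \cite[Lemma 15.1]{lattimore},
\[
D_{\mathrm{KL}}(\mathbb P\,\|\,\mathbb P')=\E N_a\cdot D_{\mathrm{KL}}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le1/8.
\]
By Pinsker's inequality the total variation distance is at most $\sqrt{D_{\mathrm{KL}}/2}\le1/4$. So $\E'N_a\le K/A+K/4\le3K/4$, and
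\[
\E'[\reg(K)]=g\,(K-\E'N_a)\ge\frac{gK}4\ge\frac{e^{|\theta|}-1}{64|\beta|}\sqrt{AK}.
\]
This proves Theorem \ref{thm:lower}.\qed

\end{document}
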